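# Optimal command attitude extraction for vertical take-off and landing UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical controller for a vertical take-off and landing (VTOL) vehicle converts a command force into a command attitude, which the torque loop must then follow. This paper determines the least worst-case ratio between the command angular velocity and the turning rate of a nonvanishing command force, given that the nominal heading must be recovered whenever the force points straight up. For tilt angles up to $\bar\theta$, the least ratio over all causal extractions is $\min\{\sec(\bar\theta/2),2\}$. Hence the customary minimal-rotation extraction is optimal exactly up to a tilt of $120^\circ$. An explicit extraction with memory attains the ratio $2$ and has no singular direction, and a smoothed version achieves any larger ratio. Exact constants are also obtained for a heading tolerance, for a heading prescribed on a whole cone, and, without a tilt limit, for commands known in advance. On compact convex sets of upward directions around the vertical, the optimum is given by the Cheeger constant, and the minimal rotation is optimal only for circular cones centered on the vertical.

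## 1 Introduction

A VTOL unmanned aerial vehicle (UAV) produces thrust along a single body axis. Its controller is therefore usually hierarchical: a position loop chooses a command force, an extraction step chooses an attitude aligned with that force, and a torque loop tracks the attitude. The force leaves the heading free. How this freedom is used determines the commanded yaw rate, and yaw is typically the weakest channel of a multirotor.

Existing extractions are either memoryless or dynamic. The formation controllers of Zou and Meng [1] and of Abdessameud and Tayebi [2] use the smallest rotation that takes the vertical to the force direction. This rule is singular for a downward force, and [1] saturates both its distributed estimator and its feedback to stay away from that direction. The memoryless rules in [3, 4] are already singular at certain horizontal forces. Some singularity is topologically unavoidable for a continuous memoryless rule; see [5] for this obstruction in inverse kinematics. On the other hand, a memoryless rule gives two followers with equal forces equal headings, without any communication.

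Dynamic and switching constructions include the attitude planner of [6] and the two-chart scheme of [7]. The slowest-turning choice is parallel transport [8], which commands no yaw rate and has no singular direction. After a maneuver, however, it leaves the heading displaced by the enclosed solid angle [9]. Followers with different transients then hover with different headings.

This raises a quantitative question. *What is the least angular velocity with which an extraction can restore the heading, and does the minimal rotation achieve it?* Variational properties of the minimal rotation have been studied in oculomotor theory, where it is called Listing's law [10]. For a path known in advance, one can spread the heading correction along the path [11], and the worst paths solve an isoholonomic problem [12]. We know of no optimality result for extractions that have arbitrary memory but cannot see the future command.

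The contributions are as follows. First, the optimal causal gain under a tilt limit is found exactly. With the heading prescribed at hover, it equals that of the minimal rotation up to $120^\circ$ and stays at $2$ thereafter, whereas the gains of the rules in [1–4] blow up at their singularities. Second, under a tilt limit, the minimal rotation cannot be improved by any extraction that depends continuously on the command. Full knowledge of the future lowers the constant $2$ to $2/\sqrt3$. Third, the causal optimum is determined for convex sets of upward directions, including the set produced by the saturations in [1]. The memoryless half of this last result is a spherical instance of continuous max-flow min-cut duality [13, 14].

Section 2 formulates the problem. Section 3 contains the results and proofs, Section 4 evaluates examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_1,e_2,e_3$ is the standard basis, and $x^\times y=x\times y$. The rotations through $\alpha$ about $e_2$ and $e_3$ are $Y(\alpha)$ and $Z(\alpha)$. For a region $D$ of the unit sphere $\mathbb S^2$, $|D|$ is its area and $|\partial D|$ its perimeter. We set $\sec(\pi/2)=\tan(\pi/2)=\infty$.

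## 2 Background

### 2.1 Problem statement

Each follower obeys

$$
\ddot p_i=-ge_3+\frac{T_i}{m_i}R_ie_3,\qquad \dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i .
$$

Given a command force $u_i\ne0$, the controller applies $T_i=m_i\|u_i\|$ and selects a command attitude $R_i^c$ with $R_i^ce_3=u_i/\|u_i\|$. Only this selection is studied here. We therefore write $b=u_i/\|u_i\|$, $R=R_i^c$ and $\dot R=R\omega^\times$. The component $\omega_z=e_3^T\omega$ is the *yaw rate*.

Write $b=[\sin\theta\cos\phi,\ \sin\theta\sin\phi,\ \cos\theta]^T$, where $\theta\in[0,\pi]$ is the *tilt*. For $\theta<\pi$, the *minimal rotation* used in [1, 2] is the smooth map

$$
R_m(b)=Z(\phi)Y(\theta)Z(-\phi).
$$

Every attitude with $Re_3=b\neq-e_3$ has the form $R=R_m(b)Z(\psi)$. The angle $\psi$, defined modulo $2\pi$, is its *heading*.

**Definition 2.1.** Let $e_3\in\Omega\subseteq\mathbb S^2$. A *command* is a $C^1$ map $b:[0,\infty)\to\Omega$ with $b(0)=e_3$. An *extraction* on $\Omega$ assigns to every command a locally Lipschitz curve $R:[0,\infty)\to\mathrm{SO}(3)$ with $Re_3=b$. It is *causal* if $R|_{[0,t]}$ depends only on $b|_{[0,t]}$, for every $t$. Its *gain* is the least $K\in[1,\infty]$ such that, for every command,

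$$
\|\omega(t)\|\le K\|\dot b(t)\|\quad\text{for almost every }t .
$$

**Definition 2.2.** Fix $\theta_0\in[0,\pi)$ and $\Delta\in[0,\pi)$. An extraction is *admissible* if $\psi(t)\in[-\Delta,\Delta]+2\pi\mathbb Z$ whenever $\theta(t)\le\theta_0$.

The basic case $\theta_0=\Delta=0$ asks only that $R=I_3$ whenever $b=e_3$. If $\Delta=0$ and $\theta_0>0$, the extraction must agree with $R_m$ throughout a cone of normal flight. Followers with equal forces in that cone then have equal command attitudes, whatever their earlier maneuvers.

The objective is to find the least gain of a causal admissible extraction.

### 2.2 Heading kinematics and spherical geometry

For $\theta<\pi$, define

$$
a=\frac{(e_3\times b)^T\dot b}{1+e_3^Tb}=(1-\cos\theta)\dot\phi .
$$

The integral of $a\,dt$ along a curve does not depend on the timing, and is written $\int a$.

**Lemma 2.1.** *Almost everywhere,*

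$$
\omega=e_3\times R^T\dot b+\omega_ze_3,\qquad \|\omega\|^2=\|\dot b\|^2+\omega_z^2. \tag{1}
$$

*While $\theta<\pi$, a continuous branch of the heading satisfies*

$$
\dot\psi=\omega_z+a,\qquad |a|=\tan\frac\theta2\,\sqrt{\|\dot b\|^2-\dot\theta^2}. \tag{2}
$$

*Proof.* Equation (1) follows from $R^T\dot b=\omega\times e_3$. Differentiating $R=Z(\phi)Y(\theta)Z(\psi-\phi)$ gives $\omega_z=\dot\phi\cos\theta+\dot\psi-\dot\phi$. Thus $\omega_z=\dot\psi-a$ for $0<\theta<\pi$, and this identity of smooth one-forms extends to $\theta=0$. The last formula follows from $\|\dot b\|^2=\dot\theta^2+\dot\phi^2\sin^2\theta$. ∎

Consequently, the gain is at most $\sqrt{1+c^2}$ if and only if, for every command,

$$
|\omega_z|\le c\,\|\dot b\| \quad\text{almost everywhere.} \tag{3}
$$

The least such $c$ is the *yaw gain*. On the cap $\Omega_{\bar\theta}=\{\theta\le\bar\theta\}$, the minimal rotation has $\psi=0$, yaw gain $\tan(\bar\theta/2)$ and gain $\sec(\bar\theta/2)$.

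**Lemma 2.2.** *Let a simple closed piecewise smooth curve positively bound a closed region $D\subset\mathbb S^2$. Then*

$$
|\partial D|^2\ge|D|\,(4\pi-|D|). \tag{4}
$$

*If $-e_3\notin D$, then $\oint_{\partial D}a=|D|$. In all cases, an attitude carried around $\partial D$ with $\omega_z=0$ returns rotated about its thrust axis by $|D|$ modulo $2\pi$.*

*Proof.* Inequality (4) is the spherical isoperimetric inequality [15]. The integral formula is Stokes' theorem, since $d[(1-\cos\theta)d\phi]$ is the area form. The last statement [9] follows from (2), after rotating the sphere so that $-e_3\notin D$. ∎

We also use *loop splitting*. After subdivision, a closed geodesic polygon is a closed walk in a finite embedded graph. It therefore splits into simple closed polygons and segments traversed back and forth. Lengths, integrals of $a$ and the return angles of Lemma 2.2 add under this splitting.

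## 3 Main results

We first solve the problem on caps, including the whole sphere. We then examine the roles of continuity and causality, and finally treat saturated command forces.

### 3.1 Optimal gain under a tilt limit

For $c\ge\tan(\theta_0/2)$, put

$$
\theta_c=2\arctan c,\qquad B(c)=\int_{\theta_0}^{\theta_c}\sqrt{c^2-\tan^2\frac\theta2}\;d\theta .
$$

The function $B$ increases continuously and strictly from $0$ to $\infty$. Define $c_0$ and $K_0$ by

$$
B(c_0)=\pi-\Delta,\qquad K_0=\sqrt{1+c_0^2}. \tag{5}
$$

**Theorem 3.1.** *Let $0\le\theta_0<\bar\theta\le\pi$ and $0\le\Delta<\pi$. The least gain of a causal admissible extraction on $\Omega_{\bar\theta}$ is attained and equals*

$$
\min\{\sec(\bar\theta/2),\ K_0\}.
$$

*If $\theta_0=0$, then $K_0=2-\Delta/\pi$. In particular, for $\theta_0=\Delta=0$, the minimal rotation is optimal if and only if $\bar\theta\le2\pi/3$, and the least gain on the whole sphere is $2$.*

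*Proof.* For $\bar\theta<\pi$, the minimal rotation is admissible and has gain $\sec(\bar\theta/2)$. Proposition 3.1 constructs an extraction with gain at most $K_0$, and Proposition 3.2 gives the matching lower bound. For $\theta_0=0$, the substitution $\tan(\theta/2)=c\sin s$ yields

$$
B(c)=2\int_0^{\pi/2}\Big(\frac{1+c^2}{1+c^2\sin^2s}-1\Big)ds=\pi\big(\sqrt{1+c^2}-1\big).
$$

Hence (5) gives $K_0=2-\Delta/\pi$. ∎

The construction lets the heading slip at large tilt, where holding it is expensive. The slip is reduced modulo $2\pi$ and removed gradually as the tilt decreases.

Fix $c\ge c_0$. Choose an angle $\theta_1\in(\theta_0,\theta_c]$ and functions $f,\chi$ on $[0,\pi]$ with the following properties.

- The function $f$ vanishes outside $(\theta_0,\theta_1)$. On that interval it is continuous, satisfies $0\le f\le\sqrt{c^2-\tan^2(\theta/2)}$, and has integral $\pi-\Delta$.
- The function $\chi$ is continuous with values in $[0,1]$. It equals $1$ on $[0,\theta_1]$, vanishes near $\pi$, and satisfies $\chi(\theta)\tan(\theta/2)\le c$.

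For $c=c_0$, take $\theta_1=\theta_c$, let $f$ equal its upper bound, and let $\chi$ be $\min\{1,c\cot(\theta/2)\}$ times a cutoff near $\pi$.

For $c>c_0$, we have $B(c)>\pi-\Delta$. We can then take $\theta_1<\theta_c$, a smooth $f$ with compact support in $(\theta_0,\theta_1)$, and a smooth $\chi$ vanishing on $[\theta_c,\pi]$. Call this a *smooth choice*.

Introduce an auxiliary attitude $S$ by

$$
\dot S=\big(b\times\dot b-\chi(\theta)\,a\,b\big)^\times S,\qquad S(0)=I_3, \tag{6}
$$

where $\chi a$ is zero near $b=-e_3$. This linear equation has continuous coefficients and a global solution in $\mathrm{SO}(3)$. Since $(b\times\dot b)\times b=\dot b$, uniqueness gives $Se_3=b$.

When $\theta<\theta_1$, write the heading of $S$ as $\pi\lambda$ with $\lambda\in(-1,1]$. Otherwise set $\lambda=0$. The proposed command attitude is

$$
R=S\,Z\big(-\lambda P(\theta)\big),\qquad P(\theta)=\int_\theta^\pi f(s)\,ds . \tag{7}
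$$

**Proposition 3.1.** *Equations (6)–(7) define a causal admissible extraction on $\mathbb S^2$ with gain at most $K=\sqrt{1+c^2}$. It coincides with $R_m$ until the tilt first exceeds $\theta_1$. For a smooth choice, $\omega$ is locally Lipschitz whenever $\dot b$ is, and then*

$$
\|\dot\omega\|\le K\|\ddot b\|+C\|\dot b\|^2\quad\text{almost everywhere,} \tag{8}
$$

*where $C$ does not depend on the command.*

*Proof.* Causality is clear. The yaw rate of $S$ is $-\chi a$, so by (2) its heading has derivative $(1-\chi)a$. Hence $\lambda$ is locally constant on the relatively open set $O=\{t:\theta(t)<\theta_1\}$. Moreover, $S=R_m(b)$ and $\lambda=0$ until the tilt first exceeds $\theta_1$.

The jumps of $\lambda$ cause no loss of continuity. Let $y$ be any locally Lipschitz function that vanishes outside $O$. If $[s,t]\subset O$, then $\lambda$ is constant on $[s,t]$. Otherwise $y(r)=0$ for some $r\in[s,t]$, and

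$$
|(\lambda y)(t)-(\lambda y)(s)|\le|y(t)-y(r)|+|y(r)-y(s)| .
$$

Thus $\lambda y$ is locally Lipschitz. Its derivative is $\lambda\dot y$ almost everywhere, because a Lipschitz function has zero derivative almost everywhere on its zero set. Taking $y=P(\theta)$ shows that $R$ is locally Lipschitz and

$$
\omega_z=-\chi(\theta)a-\lambda\frac{d}{dt}P(\theta).
$$

Outside $O$, this gives $|\omega_z|\le\chi\tan(\theta/2)\|\dot b\|\le c\|\dot b\|$. On $O$, equation (2) and the Cauchy–Schwarz inequality give

$$
|\omega_z|\le\tan\frac\theta2\sqrt{\|\dot b\|^2-\dot\theta^2}+\sqrt{c^2-\tan^2\frac\theta2}\;|\dot\theta|\le c\|\dot b\| .
$$

This proves the gain bound. If $\theta\le\theta_0$, then $P=\pi-\Delta$, so the heading of $R$ is $\pi\lambda-(\pi-\Delta)\lambda=\lambda\Delta$. The extraction is therefore admissible.

For a smooth choice, $\chi\circ\theta$ and $P\circ\theta$ are smooth on $\mathbb S^2$, being constant near both poles. We have $\omega_z=w^T\dot b$, where

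$$
w=-\chi(\theta)\frac{e_3\times b}{1+e_3^Tb}-\lambda\nabla(P\circ\theta)(b)
$$

and $\nabla$ is the spherical gradient. The two terms are orthogonal, so $\|w\|\le c$. The gradient vanishes outside $O$. The preceding argument, applied to its components, shows that $w$ is locally Lipschitz with $\|\dot w\|\le C_1\|\dot b\|$ for a constant $C_1$. Differentiating (1) gives

$$
\dot\omega=\big[e_3\times R^T\ddot b+(w^T\ddot b)e_3\big]+\big[e_3\times\dot R^T\dot b+(\dot w^T\dot b)e_3\big].
$$

The first bracket has norm at most $K\|\ddot b\|$, and the second at most $(K+C_1)\|\dot b\|^2$. ∎

**Proposition 3.2.** *Under the hypotheses of Theorem 3.1, no causal admissible extraction on $\Omega_{\bar\theta}$ satisfies (3) with $c<\min\{\tan(\bar\theta/2),c_0\}$. This remains true if only $C^\infty$ commands are allowed.*

*Proof.* Suppose that such an extraction exists. Increasing $c$ if necessary, assume $c>\tan(\theta_0/2)$. Then $\theta_0<\theta_c<\bar\theta$ and $B(c)<\pi-\Delta$. Choose $\varepsilon>0$ and angles $\theta_\pm$ such that

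$$
B(c)+2\varepsilon<\pi-\Delta,\qquad \theta_0<\theta_-<\theta_c<\theta_+<\bar\theta,\qquad c(\theta_+-\theta_-)\le\varepsilon .
$$

We build a command from finitely many *moves*, after which it stays constant. A move traverses a smooth arc monotonically, with all time derivatives vanishing at both ends, so the whole command is $C^\infty$. By causality, the heading at the end of a move is determined by the moves made so far. We may therefore use that heading to choose the next move. The command avoids $-e_3$, and $\psi$ denotes a continuous real branch of the heading.

*Step 1: reversing the heading.* Move along a meridian to tilt $\theta_+$. Then follow that parallel with increasing $\phi$, in moves of equal length $\ell$. By (2) and (3), each of these moves raises $\psi$ by an amount between

$$
\big(\tan(\theta_+/2)-c\big)\ell>0\quad\text{and}\quad\big(\tan(\theta_+/2)+c\big)\ell .
$$

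Choose $\ell$ so that the upper bound is at most $\varepsilon$. After finitely many moves, $\psi$ lies within $\varepsilon$ of an odd multiple $\psi_*$ of $\pi$.

Next move along a meridian to tilt $\theta_-$. On this move $a=0$, so afterwards $d=\psi-\psi_*$ satisfies $|d|\le2\varepsilon$.

*Step 2: returning against the correction.* Put $x(\theta)=\tan(\theta/2)/c$, which is less than $1$ on $[\theta_0,\theta_-]$. For $\sigma=\pm1$, consider the curves

$$
\theta'=-\sqrt{1-x^2},\qquad \phi'=\frac{\sigma}{c(1+\cos\theta)} . \tag{9}
$$

Since $\phi'\sin\theta=\sigma x$, the prime is differentiation with respect to arc length. These curves are smooth, even at $\theta=0$. They reach tilt $\theta_0$ after a finite length that does not depend on $\sigma$. Along them, $(1-\cos\theta)\phi'=\sigma cx^2$. Hence (2) and (3) give

$$
|\psi'|\le2c,\qquad -\sigma\psi'\le c(1-x^2)=\sqrt{c^2-\tan^2\frac\theta2}\;|\theta'| . \tag{10}
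$$

Divide the return from $\theta_-$ to $\theta_0$ into finitely many moves of length at most $\varepsilon/(2c)$. Let $d_k$ be the value of $d$ before the $k$-th move. Let $B_k$ be the integral of $\sqrt{c^2-\tan^2(\theta/2)}$ over the tilt interval of that move. On this move follow (9), with $\sigma=-1$ if $d_k\ge0$ and $\sigma=1$ otherwise.

If $d_k\ge0$, then (10) gives $-\varepsilon\le d_{k+1}\le d_k+B_k$. If $d_k<0$, it gives $d_k-B_k\le d_{k+1}\le\varepsilon$. In both cases,

$$
|d_{k+1}|\le\max\{|d_k|+B_k,\ \varepsilon\}.
$$

Since $\sum_kB_k\le B(c)$, on arrival at tilt $\theta_0$ we have

$$
|\psi-\psi_*|\le2\varepsilon+B(c)<\pi-\Delta .
$$

Thus $\psi$ is at distance more than $\Delta$ from $2\pi\mathbb Z$, contradicting admissibility. ∎

**Remark 3.1.** A finite preview horizon $H$ does not lower the gain. In the proof of Proposition 3.2, insert a pause of duration $H$ after every move. The next move is then invisible during the current one, and (3) keeps the heading fixed during the pause.

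**Remark 3.2.** The torque law of [1] uses the extraction only through the command quaternion, $\omega$ and $\dot\omega$. A smooth choice in (6)–(7) supplies all three for every nonvanishing force with a locally Lipschitz derivative, the quaternion being a continuous lift of $R$. A start at hover is not needed: any $S(0)$ with $S(0)e_3=b(0)$ gives admissibility, the gain bound and (8). The separate singularity at zero force, studied in [16], is not addressed here.

### 3.2 Continuity and preview

The attitude (7) is continuous in time, but it does not depend continuously on the command. The choice $\lambda\in(-1,1]$ decides which way a reversed heading is turned back. The next result shows that some such discontinuity is necessary, and measures the cost of not knowing the future.

Call an extraction *continuous* if, for every smooth family of commands $b_s(t)$ with $s\in[0,1]$, the attitude $R_s(t)$ is jointly continuous in $(s,t)$. This covers continuous memoryless maps. It also covers forward complete, locally Lipschitz filters with a fixed initial state and a continuous output map.

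**Theorem 3.2.**

*(i) Under the hypotheses of Theorem 3.1, every continuous admissible extraction on $\Omega_{\bar\theta}$, causal or not, has gain at least $\sec(\bar\theta/2)$.*

*(ii) Let $\theta_0=\Delta=0$ and $\bar\theta\ge2\pi/3$. If neither causality nor continuity is required, the least gain of an admissible extraction on $\Omega_{\bar\theta}$ is $2/\sqrt3$.*

*Proof.* (i) Suppose that (3) holds. Fix $\vartheta\in(0,\bar\theta)$ and an integer $N\ge1$. Let $b_s$ follow a meridian to tilt $s\vartheta$, make $N$ positive laps of that parallel, and return along the meridian to $e_3$ at time $t_f$. Use the same smooth timing for all $s$.

Choose a jointly continuous heading $\psi_s(t)$ on $[0,1]\times[0,t_f]$ with $|\psi_0(0)|\le\Delta$. On the three sides $t=0$, $s=0$ and $t=t_f$ we have $b=e_3$, so $\psi\in[-\Delta,\Delta]+2\pi\mathbb Z$. These sides form a connected set and $\Delta<\pi$. Hence $|\psi|\le\Delta$ on all of them. Integrating (2) for $s=1$ gives

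$$
2\Delta\ge2\pi N(1-\cos\vartheta)-c\,(2\pi N\sin\vartheta+2\vartheta).
$$

Letting $N\to\infty$ yields $c\ge\tan(\vartheta/2)$. Now let $\vartheta\uparrow\bar\theta$.

(ii) A circle of spherical radius $\pi/3$ through $e_3$ lies in $\Omega_{\bar\theta}$. It has length $\sqrt3\pi$ and encloses area $\pi$. By (2) and Lemma 2.2, restoring the heading after one lap requires $|\int\omega_z\,dt|\ge\pi$. Thus the yaw gain is at least $1/\sqrt3$.

Conversely, consider a closed $C^1$ curve of length $L$. Let $h\in[-\pi,\pi]$ be the angle by which an attitude carried around it with $\omega_z=0$ returns rotated. We claim that

$$
|h|\le L/\sqrt3 . \tag{11}
$$

For a simple polygon whose smaller side has area $A\le2\pi$, Lemma 2.2 gives $|h|=\min\{A,2\pi-A\}$. If $A\le\pi$, then $3h^2=3A^2\le A(4\pi-A)$. If $A\ge\pi$, then $3h^2\le3\pi^2\le A(4\pi-A)$. In both cases (4) gives (11).

Distance to $2\pi\mathbb Z$ is subadditive, so loop splitting extends (11) to all closed polygons. Finally, inscribed geodesic polygons and their velocities converge uniformly to the given curve and its velocity. The corresponding solutions of $\dot R=(b\times\dot b)^\times R$ converge as well, which proves (11).

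On each bounded component of $\{t:b(t)\ne e_3\}$, start from $I_3$ and apply $\omega_z=-h\|\dot b\|/L$, where $h$ and $L$ belong to that excursion. This is the uniform twist correction used for closed frames [11], and it ends at $I_3$. On an unbounded component use $\omega_z=0$, and put $R=I_3$ wherever $b=e_3$. The pieces share a local Lipschitz bound and meet at $I_3$. They therefore form an admissible extraction with yaw gain at most $1/\sqrt3$. ∎

In the basic case on the whole sphere, causality thus multiplies the optimal yaw gain by exactly three, from $1/\sqrt3$ to $\sqrt3$.

### 3.3 Saturated command forces

Componentwise saturation produces a set of directions that is convex but not circular. For a convex set $\Omega$ in the upper hemisphere, define

$$
\kappa(\Omega)=\sup\Big\{\frac{|D|}{|\partial D|}:\ D\subseteq\Omega\text{ is bounded by a simple geodesic polygon}\Big\}.
$$

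This is the reciprocal of the Cheeger constant of $\Omega$.

**Theorem 3.3.** *Let $\Omega$ be a compact, geodesically convex subset of the open upper hemisphere with $e_3$ in its interior, and let $\theta_0=\Delta=0$.*

*(i) The least gain of a causal admissible extraction on $\Omega$ is $\sqrt{1+\kappa(\Omega)^2}$. It is attained by a Lipschitz memoryless extraction and approached by smooth ones.*

*(ii) The minimal rotation is optimal if and only if $\Omega$ is a cap centered at $e_3$.*

*Proof.* Write $\kappa=\kappa(\Omega)$, and let $\theta_M<\pi/2$ be the largest tilt in $\Omega$. The cap of radius $\theta_M$ has area $4\pi\sin^2(\theta_M/2)$. Therefore (4) gives

$$
\kappa\le\sqrt{\frac{|\Omega|}{4\pi-|\Omega|}}\le\tan\frac{\theta_M}2<1. \tag{12}
$$

*Lower bound.* Suppose that a causal admissible extraction satisfies (3) with $c<\kappa$. Choose a polygonal region $D\subseteq\Omega$ with $|D|>c|\partial D|$. By (2) and Lemma 2.2, each positive lap of $\partial D$ raises $\psi$ by at least $|D|-c|\partial D|$.

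Divide the laps into moves, as in Proposition 3.2, each changing $\psi$ by at most $\pi/4$. Stop when $\psi$ is within $\pi/4$ of an odd multiple of $\pi$. Then return to $e_3$ along the meridian, which lies in $\Omega$ by convexity. The return changes $\psi$ by at most $c\theta_M<\pi/2$. The final heading is therefore not in $2\pi\mathbb Z$, a contradiction.

*Construction.* We use a shortest-path potential, in the manner of Mañé's action potential [17]. For $y\in\Omega$, let

$$
\Psi(y)=\inf_\gamma\Big(\kappa\,\mathrm{length}(\gamma)+\int_\gamma a\Big),
$$

where $\gamma$ ranges over polygonal paths in $\Omega$ from $e_3$ to $y$.

By convexity, every simple closed polygon in $\Omega$ bounds a region in $\Omega$. Its cost is nonnegative in either orientation, by Lemma 2.2 and the definition of $\kappa$. Loop splitting shows that every closed polygon in $\Omega$ has nonnegative cost. Closing $\gamma$ with a meridian gives $\Psi(y)\ge-\kappa\theta_M$. Hence $\Psi$ is finite, and $\Psi(e_3)=0$.

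Appending the geodesic $[y,z]$ to a path ending at $y$, and then exchanging $y$ and $z$, gives

$$
\Big|\Psi(z)-\Psi(y)-\int_{[y,z]}a\Big|\le\kappa\,\mathrm{dist}(y,z).
$$

Thus $\Psi$ is Lipschitz, and $|\frac d{dt}\Psi(b)-a|\le\kappa\|\dot b\|$ almost everywhere along every command. By (2), $R=R_m(b)Z(\Psi(b))$ is admissible and has yaw gain at most $\kappa$.

To smooth it, use central projection, in which $\Omega$ is a planar convex body. Compose $\Psi$ with a slight contraction toward $e_3$, mollify on a smaller scale, and subtract the value at $e_3$. The metric and the one-form $a$ are uniformly continuous on $\Omega$. Hence the almost-everywhere bound $\|d\Psi-a\|\le\kappa$ is preserved up to an arbitrarily small error. This proves (i).

*The minimal rotation.* Interior points are dense in $\Omega$, so by (2) the yaw gain of $R_m$ is $\tan(\theta_M/2)$. If $\Omega$ is a proper closed subset of the cap of radius $\theta_M$, its area is smaller, and (12) gives $\kappa<\tan(\theta_M/2)$. If $\Omega$ is that cap, inscribed polygons give $\kappa=\tan(\theta_M/2)$. This proves (ii). ∎

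## 4 Examples

The values below are evaluations of the preceding formulas.

**Tilt limits.** Take $\theta_0=\Delta=0$. The gains are as follows.

| Tilt limit $\bar\theta$ | $60^\circ$ | $90^\circ$ | $120^\circ$ | $150^\circ$ | $175^\circ$ | $180^\circ$ |
|---|---|---|---|---|---|---|
| Minimal rotation | 1.155 | 1.414 | 2 | 3.864 | 22.93 | singular |
| Causal optimum | 1.155 | 1.414 | 2 | 2 | 2 | 2 |

The extraction of gain $2$ has $c=\sqrt3$ and $\theta_1=2\pi/3$. For $\theta\le2\pi/3$, its correction profile is

$$
P(\theta)=\pi-4\arcsin\Big(\frac2{\sqrt3}\sin\frac\theta2\Big)+2\arcsin\Big(\frac1{\sqrt3}\tan\frac\theta2\Big).
$$

**Agreement on a cone.** With $K=\sqrt{1+c^2}$, direct integration gives

$$
B(c)=\pi(K-1)-2K\arcsin\Big(\frac Kc\sin\frac{\theta_0}2\Big)+2\arcsin\Big(\frac1c\tan\frac{\theta_0}2\Big).
$$

For $\theta_0=\pi/2$ and $\Delta=0$, equation (5) gives $K_0\approx3.83$. This is the least gain of a causal extraction that allows inverted flight and reproduces the minimal rotation on the entire upper hemisphere.

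**The saturation set of [1].** There the command force lies in $ge_3+[-\rho,\rho]^3$, where $\rho=k_\gamma+2k_\eta<g$ is set by the estimator and feedback saturation levels. Under central projection, the directions of this cube form a square of half-side $r=\rho/(g-\rho)$. By Theorem 3.3, the minimal rotation is never optimal on this set.

For $\rho=g/2$, the set has area $2\pi/3$, so (12) gives $\kappa\le1/\sqrt5\approx0.447$. The minimal rotation has yaw gain $\tan(\frac12\arctan\sqrt2)\approx0.518$.

As $r\to0$, the projection distorts lengths and areas by factors $1+O(r^2)$. The planar unit square has Cheeger constant $2+\sqrt\pi$ [18], so $\kappa\sim2r/(2+\sqrt\pi)$. The yaw gain of the minimal rotation is asymptotic to $r/\sqrt2$. The ratio tends to $2\sqrt2/(2+\sqrt\pi)\approx0.750$, so for small saturation levels the optimal extraction saves about a quarter of the worst-case yaw rate.

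## 5 Conclusion

For a nonvanishing command force, a causal extraction can restore the heading at every hover while turning at most twice as fast as the force direction. When all directions are allowed, no smaller factor is possible. Under a tilt limit, the minimal rotation is optimal exactly up to $120^\circ$, and improving on it beyond that angle requires discontinuous dependence on the command. On the convex sets of upward directions considered here, memory brings no benefit, and the optimal gain is determined by the Cheeger constant. These results concern angular velocity. The bound (8) on angular acceleration is not claimed to be optimal.
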